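# How Deep Is the Deepest Partial Order? A Selection Theorem for the Union-Free Generic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth extends the simplicial depth to partial orders, and its maximizer is used to summarize benchmark studies. We ask how deep this maximizer has to be. For partial orders on $m$ items that arise from $d$ performance measures, we prove that the smallest possible maximal depth is $\exp(-m^{1/2+o(1)})$. This holds for every fixed $d$, and more generally whenever $\ln d=o(\ln m/\ln\ln m)$. The same exponent governs estimation: in the worst case, $\exp(m^{1/2+o(1)})$ observations are necessary and sufficient to find an order of nearly maximal depth. Both results rest on a selection theorem for small samples. Some fixed order lies between the intersection and the union of $k$ random orders with probability at least $\frac12\exp(-m^{1+o(1)}/k)$, and this is sharp. For arbitrary partial orders we obtain a maximal depth of at least $\exp(-m^{2/3+o(1)})$.

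**Highlights**

- Proving a first selection theorem for rankings and partial orders.
- Determining the exponent of the guaranteed ufg depth in benchmark settings.
- Determining the exponent of the sample complexity of the ufg median.

**Keywords:** partial orders, data depth, selection lemma, order dimension, sample complexity, benchmarking

## 1. Introduction and Related Literature

We first explain why the size of the maximal depth matters. We then state our contributions and relate them to earlier work.

### 1.1. Motivation

Comparing $m$ algorithms on one data set by $d$ performance measures gives a *partial order (poset)*. One algorithm lies above another if it is at least as good in every measure. A benchmark suite therefore gives a sample of posets.

Blocher et al. (2024) introduced the *union-free generic (ufg) depth* to analyze such samples. It adapts the simplicial depth of Liu (1990), with the convex hull replaced by the set of all posets between the intersection and the union of the given ones. The deepest poset, called the *ufg median* by Blocher and Schollmeyer (2024), serves as the summary of the study.

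This use presupposes that some poset is deep. For the simplicial depth, the guarantee is the *first selection lemma*, see Boros and Füredi (1984), Bárány (1982) and Gromov (2010). To our knowledge, no counterpart is known for the ufg depth. There are $m!$ rankings and $2^{(1/4+o(1))m^2}$ posets (Kleitman and Rothschild, 1975), and the depth might be spread thinly over them.

The question is also a statistical one. Blocher et al. (2024) prove consistency for fixed $m$ and list inference as an open direction. A bound on the error of the empirical depth says something about the median only if the error is smaller than the maximal depth.

### 1.2. A Selection Theorem for Partial Orders

Suppose that the posets come from $d$ performance measures, where $\ln d=o(\ln m/\ln\ln m)$. We prove three results.

(I) For every distribution and every $k$, some poset lies in the closure of $k$ independent observations with probability at least $\frac12\exp(-m^{1+o(1)}/k)$. For $k\le m/2$ there are distributions for which no poset achieves more than $2^{-\lfloor m/(2k)\rfloor}$ (Theorem 11).

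(II) Unless the ufg depth vanishes identically, its maximum is at least $\exp(-m^{1/2+o(1)})$. The exponent $1/2$ is optimal (Theorem 12).

(III) For distributions without a dominant atom, the empirical ufg median has nearly maximal depth after $\exp(m^{1/2+o(1)})$ observations. No estimator achieves a smaller exponent (Theorems 13 and 14).

For rankings, the factors $m^{o(1)}$ are powers of $\ln m$. For arbitrary posets we prove the guarantees in (II) and (III) with exponent $2/3$. We do not determine the optimal exponent in that case.

The closest earlier results are selection lemmas for abstract convexity spaces, see Holmsen and Lee (2021), Keller and Smorodinsky (2026) and Cho et al. (2026). They give a point in the hull of $k$ observations once $k$ exceeds the Helly number. For posets this number is at least $m$, because the $m$ relations of a directed cycle are incompatible although any $m-1$ of them are compatible. In the ufg depth, sets of size $k$ have total weight at most $1/k!$. Hence this route cannot give more than $\exp(-\Omega(m\ln m))$, and we have to work far below the Helly number.

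For uniformly distributed rankings and fixed $k$, the probability in (I) amounts to counting linear extensions of random $k$-dimensional orders, see Brightwell (1992). A different, distance-based depth for rankings is studied by Goibert et al. (2022).

Our proofs use several known ideas:

- Counting the outputs of a procedure that asks few questions goes back to Kleitman and Winston (1982).
- Ball growing in digraphs is taken from Seymour (1995).
- Halving is the usual scheme for cuts with ordered terminals, cf. Erbacher et al. (2014).
- Counting disconnected pairs is due to Gupta (2003).
- The conflict cycles in Section 5.2 are an approximate form of the alternating cycles of dimension theory, see Trotter (1992).

### 1.3. Outline of the Paper

Section 2 summarizes the consequences for applications, and Section 3 fixes the notation. Section 4 compares the ufg depth with a hull probability. Section 5 contains the main combinatorial work. Section 6 derives the selection theorem, and Section 7 applies it to estimation. Section 8 concludes with open questions.

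## 2. Summary for Practitioners

Our results suggest three rules for reading a ufg analysis.

1. **Judge depth values relative to the number of algorithms.** The depth that can be guaranteed decreases with $m$, roughly like $e^{-\sqrt m}$. A moderate number of performance measures does not change the exponent $1/2$.
2. **Compare the maximal depth with $m/\sqrt n$.** For $n$ independent data sets, this bounds the order of the error of all depth values at once. If the maximal depth is much larger, the reported median is nearly deepest in the population too.
3. **Consistency alone is weak assurance for large $m$.** There are distributions for which every method misses the deep posets unless $n$ is exponential in $\sqrt m$.

These are worst-case statements. Their constants are not meant for studies with only a handful of algorithms.

## 3. Preliminaries

Let $M$ be a set of $m$ items, where $m$ exceeds a suitable absolute constant. The letter $C$ denotes absolute constants. A poset is a reflexive, antisymmetric and transitive subset of $M\times M$, and $\mathcal P$ is the set of all posets.

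The *dimension* of a poset is the least number of total orders whose intersection it is. A poset induced by $d$ performance measures has dimension at most $d$. To see this, break the ties in each measure by one fixed linear extension of the poset. As in Blocher et al. (2024), we assume here that no two algorithms tie in all measures.

The following definition is theirs.

**Definition 1.** For nonempty $S\subseteq\mathcal P$ put
$$\gamma(S)=\Big\{p\in\mathcal P \;\Big|\; \bigcap S\subseteq p\subseteq\bigcup S\Big\},$$
and put $\gamma(\emptyset)=\emptyset$. The set $S$ is *union-free generic* if $S\subsetneq\gamma(S)$ and $\gamma(S)$ is not a union of closures of proper subsets of $S$. Let $\mathscr S$ be the family of these sets.

For a distribution $\nu$ on $\mathcal P$ write $\nu^S=\prod_{x\in S}\nu(x)$ and
$$W(p)=\sum_{S\in\mathscr S,\ p\in\gamma(S)}\nu^S,\qquad Z=\sum_{S\in\mathscr S}\nu^S .$$
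We call $\nu$ *nontrivial* if $Z>0$. The *ufg depth* is $D(p,\nu)=W(p)/Z$ for nontrivial $\nu$, and $0$ otherwise. The *empirical depth* $D_n$ is the depth with respect to the empirical measure of $n$ observations.

Every member of $\mathscr S$ has at least two elements. Moreover, if $S$ is inclusion-minimal with $p\in\gamma(S)$ and $p\notin S$, then $S\in\mathscr S$. Both facts are immediate from the definition.

Throughout, $X,X_1,X_2,\ldots$ are independent with distribution $\nu$, and $K$ is an independent Poisson variable with mean $1$. We consider the *hull probabilities*
$$h_k(p)=\mathbb P\big(p\in\gamma(\{X_1,\ldots,X_k\})\big),\qquad h(p)=\mathbb P\big(p\in\gamma(\{X_1,\ldots,X_K\})\big).$$
We also use the probability $\ell(a,b)=\mathbb P((a,b)\notin X)$ that a pair is missing. Reflexivity, transitivity and antisymmetry of $X$ give
$$\ell(a,a)=0,\qquad \ell(a,c)\le\ell(a,b)+\ell(b,c),\qquad \ell(a,b)+\ell(b,a)\ge1\quad(a\ne b).\tag{1}$$

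## 4. Union-Free Generic Depth as a Hull Probability

The family $\mathscr S$ is hard to describe, so our first aim is to remove it from the problem. We start with its two-element members. The argument is the well-gradedness of posets, see Doignon and Falmagne (1997).

**Lemma 1.** *If two posets $x,y$ differ in at least two pairs, then $\{x,y\}\in\mathscr S$. If $\nu(x)\le1/4$ for all $x$, then $Z\ge1/8$.*

*Proof.* It suffices to find a third poset in $\gamma(\{x,y\})$. If $x\cap y\notin\{x,y\}$, take $x\cap y$. Otherwise assume $x\subsetneq y$. Some covering pair of $y$ is missing from $x$, since these pairs generate $y$. Deleting it from $y$ gives a poset strictly between $x$ and $y$.

For the second claim, note that $\mathbb P(X_1=X_2)\le1/4$. If $X_1$ and $X_2$ differ in exactly one pair, their cardinalities have different parity. This has probability at most $1/2$. Thus they differ in at least two pairs with probability at least $1/4$, and $Z\ge1/8$. ∎

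The next theorem shows that, up to constants and normalization, the depth is the hull probability of a Poisson sample.

**Theorem 2.** *For every nontrivial $\nu$ and every $p\in\mathcal P$,*
$$\max\Big\{\frac{\nu(p)}e,\ \frac{h(p)}4\Big\}\le D(p,\nu)\le\frac{e\,h(p)}Z .$$
*In particular, $D(p,\nu)\ge h_k(p)/(4e\,k!)$ for every $k$.*

*Proof.* The sample $X_1,\ldots,X_K$ lists the elements of $S$ once each, and nothing else, with probability $\nu^S/e$. These events are disjoint. Hence
$$\sum_{S\subseteq\mathcal P}\nu^S\le e,\qquad Z\le e\,\mathbb P(K\ge2)=e-2,\qquad W(p)\le e\,h(p).$$
This proves the upper bound.

Let $N$ consist of $p$ and all posets that differ from $p$ in exactly one pair. Every $S\in\mathscr S$ with $S\subseteq N$ has $p$ in its closure. Indeed, either $p\in S$, or $S$ contains posets $x,y$ that differ from $p$ in two different pairs, and then $x\cap y\subseteq p\subseteq x\cup y$. Let $A$ be the total weight of these sets, and let $\beta=\nu(\mathcal P\setminus N)$.

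The sets not contained in $N$ have total weight at most $e\beta$, so $Z\le A+e\beta$. Lemma 1 gives $W(p)\ge A+\nu(p)\beta$. Therefore $D(p,\nu)\ge\nu(p)/e$.

Now suppose that $p$ lies in the closure of the Poisson sample. Then either $p$ is sampled, or the sample contains some $S\in\mathscr S$ with $p\in\gamma(S)$. The multiplicities in a Poisson sample are independent, so the sample contains a given $S$ with probability $\prod_{x\in S}(1-e^{-\nu(x)})\le\nu^S$. Consequently,
$$h(p)\le\nu(p)+W(p)\le e\,D(p,\nu)+(e-2)D(p,\nu)\le4D(p,\nu).$$
The last claim follows from $h(p)\ge h_k(p)/(e\,k!)$. ∎

## 5. Covers of Nearly Unanimous Posets

The union of a sample is easy to control, because it is likely to contain every pair supported by a majority. The difficulty is the intersection. It contains an unpredictable selection of the pairs that are rarely missing. We show that a short list of posets contains all possible intersections.

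**Definition 2.** A poset is *$\delta$-unanimous* if all its pairs satisfy $\ell\le\delta$. A family $\mathcal C\subseteq\mathcal P$ is a *$\delta$-cover* if every $\delta$-unanimous poset is contained in a member of $\mathcal C$. A pair is *contested* if $\ell\ge1/2$. A *majority poset* is a poset without contested pairs.

By (1), every reflexive and transitive relation without contested pairs is antisymmetric, and hence is a majority poset.

**Lemma 3.** *Let $k\ge8\ln m$, let $\delta=4(\ln m)/k$, and let $\mathcal C$ be a $\delta$-cover. Assume that $\mathcal C$ consists of majority posets, or that both $\mathcal C$ and the support of $\nu$ consist of total orders. Then some $p\in\mathcal C$ has $h_k(p)\ge1/(2\,\#\mathcal C)$.*

*Proof.* Let $I$ and $U$ be the intersection and the union of $X_1,\ldots,X_k$. A pair with $\ell>\delta$ lies in $I$ with probability at most $e^{-\delta k}=m^{-4}$. An uncontested pair is missing from $U$ with probability at most $2^{-k}\le m^{-4}$. So with probability at least $1-2m^{-2}\ge1/2$, the poset $I$ is $\delta$-unanimous and $U$ contains all uncontested pairs.

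On this event, choose $p\in\mathcal C$ with $I\subseteq p$. If $p$ is a majority poset, then $p\subseteq U$. In the case of total orders, let $(a,b)\in p$ with $a\ne b$. Then $(b,a)\notin I$, so some $X_i$ contains $(a,b)$, and again $p\subseteq U$. Thus $\sum_{p\in\mathcal C}h_k(p)\ge1/2$. ∎

We construct covers by deterministic procedures, with all ties broken by fixed rules. A procedure knows $\nu$ and may ask yes/no questions about an unknown $\delta$-unanimous poset $I$. It must return a poset containing $I$. If it never asks more than $B$ questions, its possible outputs form a $\delta$-cover of size at most $2^B$.

All our procedures use the following step. It finds a cut that respects $I$ by asking only about one thin layer of items.

**Lemma 4.** *Let $\emptyset\neq A\subseteq V\subseteq M$ and $\varphi(v)=\min_{a\in A}\ell(a,v)$. For an integer $i\ge0$ define the layer*
$$Y_i=\{v\in V\mid i\delta<\varphi(v)\le(i+1)\delta\}.$$
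*With $\#Y_i$ questions one can find a set $R$ such that*
$$\{v\in V\mid\varphi(v)\le i\delta\}\subseteq R\subseteq\{v\in V\mid\varphi(v)\le(i+1)\delta\}$$
*and $I$ contains no pair from $R\times(V\setminus R)$.*

*Proof.* Let $R$ consist of all $v\in V$ such that $(u,v)\in I$ for some $u\in V$ with $\varphi(u)\le i\delta$. The first inclusion follows from reflexivity. The second follows from $\varphi(v)\le\varphi(u)+\ell(u,v)$. By transitivity of $I$, no pair of $I$ leaves $R$ within $V$. It remains to ask, for each $v\in Y_i$, whether $v\in R$. ∎

### 5.1. Total Orders

For rankings, Lemma 3 only requires a linear extension of $I$. We find one by repeatedly splitting off a ball with a small boundary.

**Theorem 5.** *For every $\nu$ and $0<\delta\le1/2$ there is a $\delta$-cover $\mathcal C$ by total orders with $\log_2\#\mathcal C\le Cm\delta\ln^2m$.*

*Proof.* If $\delta>1/(8\ln m)$, take all total orders. Otherwise put $r=\lceil1/(2\delta)\rceil-1$. Then $r\delta<1/2$ and $r\ge1/(4\delta)\ge2\ln m$.

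We order a set $V$ of size $n\ge2$ recursively, starting with $V=M$. Fix $a\in V$. By (1), the sets
$$\{v\in V\mid\ell(a,v)<1/2\}\quad\text{and}\quad\{v\in V\mid\ell(v,a)<1/2\}$$
share only $a$. So one of them has at most $(n+1)/2\le3n/4$ elements. Assume that it is the first. The other case is symmetric, with all pairs reversed.

Let $n_i=\#\{v\in V\mid\ell(a,v)\le i\delta\}$. Since $1\le n_0\le\cdots\le n_r\le m$, some $i<r$ has $n_{i+1}\le m^{1/r}n_i$. Apply Lemma 4 with $A=\{a\}$ and this $i$. The resulting set satisfies $n_i\le\#R\le3n/4$. The number of questions is
$$n_{i+1}-n_i\le\frac{2\ln m}r\,n_i\le8\delta\ln m\cdot\#R .$$
Place $V\setminus R$ below $R$, and order both parts recursively. The result is a total order containing $I$.

Charge $8\delta\ln m$ questions to each item of $R$. Whenever an item is charged, the set containing it shrinks to at most $3/4$ of its size. Each item is therefore charged at most $\log_{4/3}m$ times. ∎

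### 5.2. Posets of Small Dimension

With several performance measures, a linear extension is no longer enough. We must exclude every contested pair, and a separate cut for each pair would be too expensive. We first show that a suitably ordered list of pairs can be excluded at almost the price of one cut.

**Lemma 6.** *Let $0<\delta\le\tau$. Suppose that the pairs $(a_1,b_1),\ldots,(a_N,b_N)$ satisfy $\ell(a_i,b_j)>\tau$ whenever $j\le i$. With at most*
$$m(\log_2N+1)/\lfloor\tau/\delta\rfloor$$
*questions one can find a reflexive and transitive relation that contains $I$ and none of these pairs.*

*Proof.* We split $M$ into linearly ordered blocks. A recursive call receives a set $V$ and an index set $Q$ such that $a_i,b_i\in V$ for all $i\in Q$. If $Q$ is empty, $V$ becomes a block.

Otherwise let $g$ be a median element of $Q$, and put $A=\{a_i\mid i\in Q,\ i\ge g\}$. Apply Lemma 4 to the smallest of the layers $Y_0,\ldots,Y_{\lfloor\tau/\delta\rfloor-1}$. This takes at most $\#V/\lfloor\tau/\delta\rfloor$ questions. The set $R$ contains $A$, and $\varphi\le\tau$ on $R$. Hence $R$ contains no $b_j$ with $j\in Q$ and $j\le g$. Place $V\setminus R$ below $R$.

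An index $i\in Q$ is settled if $a_i\in R$ and $b_i\notin R$. For every other index, either $i>g$ and both items lie in $R$, or $i<g$ and both lie in $V\setminus R$. Recurse on the two parts with these indices.

Questions are asked on at most $\log_2N+1$ levels, and the sets $V$ on each level are disjoint. Return all pairs $(u,v)$ such that the block of $u$ is not above that of $v$. This relation contains $I$, and each $a_i$ lies in a higher block than $b_i$. ∎

We want to divide all contested pairs into few such lists. For this we need a coloring lemma, obtained by the ball-growing argument of Seymour (1995). A vertex set of a digraph is *acyclic* if it contains no directed cycle.

**Lemma 7.** *Consider a digraph with at most $N$ vertices, $N\ge2$, and no directed cycle of length at most $2r$. Suppose that $\varepsilon=\ln(4\ln N)/r\le1$. Then its vertices can be partitioned into at most $N^\varepsilon\ln N+1$ acyclic sets.*

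*Proof.* We show by induction that every induced subgraph with $n$ vertices has an acyclic set of size at least $n^{1-\varepsilon}$. This is clear for $n=1$, so let $n\ge2$ and fix a vertex.

Its out-ball and its in-ball of radius $r$ share only this vertex. By symmetry, we may assume that the out-ball has at most $3n/4$ vertices. Let $B_i$ be the out-ball of radius $i$. Put $n_i=\#B_i$ and $x_i=\ln(n/n_i)$.

If $x_{i+1}<(1-\varepsilon)x_i$ held for all $i<r$, then $x_r<e^{-\varepsilon r}\ln N=1/4$. This contradicts $x_r\ge\ln(4/3)$. So some $i<r$ satisfies $n_{i+1}/n\le(n_i/n)^{1-\varepsilon}$.

No arc leads from $B_i$ to the complement of $B_{i+1}$. Acyclic sets in these two parts therefore have an acyclic union. By induction we obtain an acyclic set of size at least
$$n_i^{1-\varepsilon}+(n-n_{i+1})^{1-\varepsilon}\ge n^{1-\varepsilon}\Big(\frac{n_{i+1}}n+1-\frac{n_{i+1}}n\Big)=n^{1-\varepsilon}.$$

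Now remove such sets repeatedly. Each removal takes at least the fraction $N^{-\varepsilon}$ of the remaining vertices, which proves the bound. ∎

The dimension enters in the next proof. Pairs that are reversed together by several typical total orders cannot form a short cycle of conflicts. We put
$$T=T(m,d)=\big(\ln^2m\cdot\ln\ln m\cdot\ln(d\ln m)\big)^{1/3}.$$
Note that $e^T=m^{o(1)}$ whenever $\ln d=o(\ln m/\ln\ln m)$.

**Theorem 8.** *Let $\nu$ be supported on posets of dimension at most $d$. Suppose that $T\le\ln m$ and $0<\delta\le e^{-5T}$. Then there is a $\delta$-cover $\mathcal C$ by majority posets with $\log_2\#\mathcal C\le m\delta\,e^{45T}$.*

*Proof.* Write $\Lambda=\ln m$, $\mu=\ln\Lambda$ and $\kappa=\ln(d\Lambda)$, so that $T^3=\Lambda^2\mu\kappa$. The assumption $T\le\Lambda$ gives $\kappa\le\Lambda$, and hence $\mu\le\kappa\le T$. Set
$$f=\Big\lceil\frac\Lambda T\Big\rceil,\quad r=\Big\lceil\frac{2\Lambda\mu}T\Big\rceil,\quad s=2rf+1,\quad J=\lceil48d\Lambda\rceil,\quad\tau=\frac{m^{-3/f}}J .$$
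For large $m$ these choices satisfy
$$s\le\frac{17T}\kappa\le12\Lambda,\qquad\ln J\le2\kappa,\qquad e^{-5T}\le\tau<\frac12.\tag{2}$$

*Step 1: Choosing total orders.* Draw $X$, write it as an intersection of $d$ total orders, and let $L$ be one of them, chosen uniformly. Then
$$\ell(a,b)/d\le\mathbb P((a,b)\notin L)\le\ell(a,b).$$
Take independent copies $L_1,\ldots,L_J$ of $L$. We claim that, with positive probability, both of the following hold:

- (i) Every contested pair is missing from at least $s$ of the orders.
- (ii) Every pair with $\ell\le\tau$ is missing from at most $f$ of the orders.

For a contested pair, the number of orders missing it is binomial with mean at least $24\Lambda$. By the Chernoff bound, it is below $12\Lambda$ with probability at most $e^{-3\Lambda}=m^{-3}$. A pair with $\ell\le\tau$ violates (ii) with probability at most $(J\tau)^{f+1}\le m^{-3}$. A union bound proves the claim. Fix such orders. They do not depend on $I$.

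*Step 2: Dividing the contested pairs.* Define the *conflict digraph* on the contested pairs. It has an arc from $(a,b)$ to $(a',b')$ whenever $\ell(a,b')\le\tau$. It has no loops, since $\tau<1/2$.

For each $s$-element set $\Sigma\subseteq\{1,\ldots,J\}$, let $Q_\Sigma$ consist of the contested pairs that are missing from all $L_j$ with $j\in\Sigma$. By (i), these sets cover all contested pairs.

Suppose that $(a_1,b_1),\ldots,(a_t,b_t)$ is a directed cycle in $Q_\Sigma$, with indices taken modulo $t$. Let $j\in\Sigma$. The order $L_j$ is total, so it has $b_i<a_i$ for all $i$. If it also contained all pairs $(a_i,b_{i+1})$, we would get
$$a_1\le b_2<a_2\le b_3<\cdots<a_t\le b_1<a_1 ,$$
which is impossible. Thus each of the $s$ orders misses one of these $t$ pairs. By (ii) we have $s\le tf$, and so $t>2r$.

Apply Lemma 7 to each $Q_\Sigma$, with $N=m^2$. Here
$$\varepsilon=\frac{\ln(8\Lambda)}r\le\frac{2\mu}r\le\frac T\Lambda\le1,$$
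so $N^\varepsilon\le e^{2T}$. By (2), the contested pairs are covered by at most
$$J^s\,(2\Lambda e^{2T}+1)\le e^{34T}e^{4T}=e^{38T}$$
acyclic sets.

*Step 3: Excluding the pairs.* List each acyclic set so that all arcs point to later entries. The list then satisfies the assumption of Lemma 6, and $\delta\le\tau$ by (2). The number of questions for one list is at most
$$m(2\log_2m+1)\,\frac{2\delta}\tau\le8\Lambda\,m\delta\,e^{5T}\le m\delta\,e^{7T}.$$
Return the intersection of the relations obtained for all lists. It is reflexive and transitive, it contains $I$, and it has no contested pair. In total we have asked at most $m\delta\,e^{45T}$ questions. ∎

### 5.3. Arbitrary Posets

Without a bound on the dimension, we exclude contested pairs one after another. Following Gupta (2003), we pay for each cut with the pairs that it disconnects.

**Theorem 9.** *For every $\nu$ and $0<\delta\le1/12$ there is a $\delta$-cover $\mathcal C$ by majority posets with $\log_2\#\mathcal C\le576\,m^2\delta^2$.*

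*Proof.* Put $s=\lfloor1/(6\delta)\rfloor$. Then $s\ge2$ and $s\ge1/(12\delta)$. We maintain a digraph $G\supseteq I$ on $M$. Initially it consists of all pairs with $\ell\le\delta$.

Suppose that $b$ is reachable from $a$ in $G$ for some contested pair $(a,b)$. Let $V$ be the set of items that are reachable from $a$ and from which $b$ is reachable. Apply Lemma 4 with $A=\{a\}$ to the smallest layer $Y_i$ among $Y_s,\ldots,Y_{2s-1}$. Delete from $G$ all arcs from $R$ to $V\setminus R$. This preserves $G\supseteq I$.

Every path between two items of $V$ stays in $V$. So afterwards no item of $V\setminus R$ is reachable from $R$. We count the pairs that have lost their connection. Put
$$V^-=\{v\in V\mid\varphi(v)\le i\delta\}\subseteq R,\qquad V^+=\{v\in V\mid\varphi(v)>(i+1)\delta\}\subseteq V\setminus R .$$

Along an arc, $\varphi$ increases by at most $\delta$. Moreover, $\varphi(a)=0$ and $\varphi(b)\ge1/2\ge3s\delta$. Hence a path from an item of $V^-$ to $b$ meets each of $Y_{2s},\ldots,Y_{3s-1}$. Likewise, a path from $a$ to an item of $V^+$ meets each of $Y_0,\ldots,Y_{s-1}$. The number of previously connected pairs in $V^-\times V^+$ is therefore at least
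$$s\max\{\#V^-,\#V^+\}\ge\frac s2\,(\#V-\#Y_i)\ge\frac{s(s-1)}2\,\#Y_i\ge\frac{s^2}4\,\#Y_i .$$

Repeat this step as long as possible. Each round disconnects $(a,b)$, so the procedure stops. A pair can be disconnected only once, so at most $4m^2/s^2\le576\,m^2\delta^2$ questions are asked. Return the reflexive and transitive hull of the final digraph. ∎

## 6. The Selection Theorem

Before combining these results, we describe the distributions that show their sharpness. They are products of independent Condorcet cycles.

**Definition 3.** Let $s\ge2$ and $t\ge1$ with $st\le m$. Choose $t$ disjoint blocks of $s$ items, and fix a cyclic order on each block. Place the blocks one above another, with the remaining items on top in a fixed order. Order each block by a uniformly chosen rotation of its cycle, independently of the other blocks. Let $\nu_{s,t}$ be the distribution of the resulting total order.

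**Lemma 10.** *Under $\nu_{s,t}$, every poset $p$ has $h_k(p)\le(k/s)^t$. For $t=\lfloor\sqrt{m\ln m}/3\rfloor$ and $s=\lfloor m/t\rfloor$ we have*
$$\mathbb E\Big[\Big(\frac{K+1}s\Big)^t\Big]\le e^{-t}.\tag{3}$$

*Proof.* By antisymmetry, $p$ misses one of the $s$ cyclically consecutive pairs in each block. If $p$ contains the intersection of the sample, some observation must miss this pair too. Exactly one rotation does so. Thus each block succeeds with probability at most $k/s$, and the blocks are independent.

For (3), use $x^t\le(t/(e\ln t))^t\,t^x$ for $x\ge0$, together with $\mathbb E[t^{K+1}]=te^{t-1}$. The expectation in (3) is then at most $t\,(t/(s\ln t))^t$. Since $t/(s\ln t)\le2/9+o(1)$, this is at most $t\,4^{-t}\le e^{-t}$ for large $m$. ∎

We can now state the selection theorem. It does not depend on how the depth weights sets of different sizes.

**Theorem 11.** *For every $\nu$ and every $k\ge1$, some poset $p$ satisfies $h_k(p)\ge\frac12e^{-B}$, where one may take*

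1. *$B=Cm(\ln m)^3/k$ if $\nu$ is supported on total orders;*
2. *$B=(m/k)\,e^{CT(m,d)}$ if $\nu$ is supported on posets of dimension at most $d$;*
3. *$B=Cm^2(\ln m)^2/k^2$ in general.*

*Conversely, for every $k\le m/2$ there is a distribution on total orders with $h_k(p)\le2^{-\lfloor m/(2k)\rfloor}$ for all $p$.*

*Proof.* For large $k$ we use Lemma 3. For small $k$ we use $h_k(p)\ge\nu(p)$ with a poset of largest mass.

Part 1 follows from Theorem 5 if $k\ge8\ln m$. Otherwise it follows from $\max_p\nu(p)\ge1/m!$.

Part 3 follows from Theorem 9 if $k\ge48\ln m$. Otherwise it follows from $\max_p\nu(p)\ge2^{-m^2}$.

If $T>\ln m$, Part 2 is a consequence of Part 3. So let $T\le\ln m$. For $k\ge e^{7T}$ we have $4(\ln m)/k\le e^{-5T}$, and Theorem 8 applies. For $k<e^{7T}$, some poset has mass at least $(m!)^{-d}$, and
$$d\ln m!\le m\,d\ln m\le me^T\le(m/k)\,e^{8T}.$$

The converse is Lemma 10 with $s=2k$ and $t=\lfloor m/(2k)\rfloor$. ∎

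Let $\Delta_d(m)$ be the infimum of $\max_{p\in\mathcal P}D(p,\nu)$ over all nontrivial $\nu$ supported on posets of dimension at most $d$. Let $\Delta(m)$ be the infimum over all nontrivial $\nu$. Larger samples have larger hull probabilities but smaller weights $1/k!$. Balancing these two effects gives our main result.

**Theorem 12.** *We have $\Delta(m)\le\Delta_d(m)\le\Delta_1(m)\le\exp\big(-\frac14\sqrt{m\ln m}\big)$, and*
$$\Delta_1(m)\ge\exp\big(-C\sqrt m\,\ln^2m\big),$$
$$\Delta_d(m)\ge\exp\big(-\sqrt m\;e^{CT(m,d)}\big),$$
$$\Delta(m)\ge\exp\big(-Cm^{2/3}\ln^{4/3}m\big).$$
*In particular, $\Delta_d(m)=\exp(-m^{1/2+o(1)})$ whenever $\ln d=o(\ln m/\ln\ln m)$.*

*Proof.* Theorems 2 and 11 give
$$\max_pD(p,\nu)\ge\frac1{8e}\exp(-B-k\ln k)$$
for every $k$. For the three lower bounds, choose $k=\lceil\sqrt m\ln m\rceil$, $k=\lceil\sqrt m\rceil$ and $k=\lceil m^{2/3}\ln^{1/3}m\rceil$, respectively.

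For the upper bound, take $\nu_{s,t}$ with the parameters of (3). Its atoms have mass $s^{-t}\le1/4$, so $Z\ge1/8$ by Lemma 1. Theorem 2 and Lemma 10 give $D(p,\nu_{s,t})\le8e\cdot e^{-t}$ for all $p$. ∎

**Remark 1.** The bounds for $\Delta_1$ and $\Delta$ are constructive. The procedures of Theorems 5 and 9 run in polynomial time and use $\nu$ only through $\ell$. Run them on the intersection of $k$ random observations.

The probability that the output lies in the closure of the sample but has $h_k<1/(10\,\#\mathcal C)$ is at most $1/10$. Combined with the proof of Lemma 3, this shows that the output meets the stated depth bound with probability at least $4/5$, after adjusting $C$. For an empirical measure, this finds such a poset without enumerating any ufg sets.

**Remark 2.** Blocher et al. (2024) propose to account for uncertain performance estimates by comparing confidence intervals. Each measure then gives an interval order. Interval orders on $m$ items have dimension $O(\ln\ln m)$, see Füredi et al. (1992). An intersection of $d$ of them has dimension $O(d\ln\ln m)$, so the exponent $1/2$ also holds in this setting.

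## 7. Application to Estimating the Deepest Poset

We now ask how many observations are needed to find a poset of nearly maximal depth. We restrict attention to distributions whose atoms have mass at most $1/4$. This keeps the normalizing constant away from zero. A heavier atom is easy to detect, and by Theorem 2 its depth is at least $1/(4e)$ for nontrivial $\nu$.

**Theorem 13.** *Suppose that $\nu(x)\le1/4$ for all $x$. With probability at least $1-e^{-m^2}$,*
$$\max_p|D_n(p)-D(p,\nu)|\le\frac{50m}{\sqrt n}.$$
*If $\nu$ is supported on posets of dimension at most $d$, then on this event every maximizer $\hat p$ of $D_n$ satisfies*
$$D(\hat p,\nu)\ge(1-\varepsilon)\max_pD(p,\nu)\qquad\text{for } n\ge\Big(\frac{100m}{\varepsilon\,\Delta_d(m)}\Big)^2,\quad 0<\varepsilon<1.$$
*For arbitrary posets the same holds with $\Delta(m)$.*

*Proof.* Let $W_n(p)$ and $Z_n$ be the empirical versions of $W(p)$ and $Z$. Let $g$ be the indicator that its arguments are distinct and form a set $S\in\mathscr S$ with $p\in\gamma(S)$. Then
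$$W_n(p)=\sum_{Q\subseteq\{1,\ldots,n\}}n^{-\#Q}\,g\big((X_j)_{j\in Q}\big),\qquad W(p)=\sum_{k}\frac1{k!}\,\mathbb E\,g(X_1,\ldots,X_k).$$
Since $0\le1-k!\binom nk n^{-k}\le\binom k2/n$, the bias is at most $\sum_k\binom k2/(n\,k!)=e/(2n)$.

Changing one observation changes $W_n(p)$ by at most $n^{-1}(1+1/n)^{n-1}\le e/n$. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$\mathbb P\big(|W_n(p)-\mathbb EW_n(p)|>em/\sqrt n\big)\le2e^{-2m^2}.$$
The same estimates hold for $Z_n$. There are at most $2^{m^2}$ statistics in total. So with probability at least $1-e^{-m^2}$, all of them are within $\eta=3m/\sqrt n$ of their population values.

By Lemma 1 we have $Z\ge1/8$. If $\eta<1/8$, then $Z_n>0$, and $W_n(p)\le Z_n$ gives
$$|D_n(p)-D(p,\nu)|\le2\eta/Z\le16\eta.$$
If $\eta\ge1/8$, this bound is trivial. Finally, $D(\hat p,\nu)\ge\max_pD(p,\nu)-100m/\sqrt n$, which proves the remaining claims. ∎

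By Theorem 12, the required sample size is $\exp(m^{1/2+o(1)})$ for fixed $\varepsilon$ and $\ln d=o(\ln m/\ln\ln m)$. The next theorem shows that no estimator improves this exponent, even for rankings and even if only a very rough approximation is required.

**Theorem 14.** *Let $n_0=\exp\big(\frac17\sqrt{m\ln m}\big)$. For every possibly randomized estimator $\hat p$ based on $n\le n_0$ observations, there is a distribution $\nu$ on total orders, with atoms of mass at most $1/4$, such that*
$$\mathbb P\Big(D(\hat p,\nu)\le\frac1{n_0}\max_pD(p,\nu)\Big)\ge\frac45 .$$

*Proof.* Take $\nu_{s,t}$ with the parameters of (3), and put $\alpha=e^{-t/2}$. Draw a total order $q$ from $\nu_{s,t}$. Let $\nu_q$ be the distribution of a draw from $\nu_{s,t}$ that is replaced by $q$ with probability $\alpha$. Its atoms have mass at most $1/4$. By Theorem 2,
$$\max_pD(p,\nu_q)\ge\alpha/e .$$

Fix a poset $p$. A Poisson sample from $\nu_q$ is contained in the set formed by the $K$ original draws and $q$. When $q$ is random, these are $K+1$ independent draws from $\nu_{s,t}$. Lemma 1, Theorem 2 and Lemma 10 therefore give
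$$\mathbb E_q\,D(p,\nu_q)\le8e\cdot e^{-t}.$$

Let $\hat p_0$ be the value of the estimator on the $n$ original draws. It is independent of $q$. By Markov's inequality, $D(\hat p_0,\nu_q)\le80e\cdot e^{-t}$ with probability at least $9/10$.

For large $m$ we have $n\alpha\le1/10$. So with probability at least $9/10$, no draw is replaced and $\hat p=\hat p_0$. On both events,
$$\frac{D(\hat p,\nu_q)}{\max_pD(p,\nu_q)}\le80e^2e^{-t/2}\le\frac1{n_0}.$$
This has probability at least $4/5$ for random $q$, and hence also for some fixed $q$. ∎

## 8. Conclusion

For posets generated by a moderate number of performance measures, we have determined the exponent of the guaranteed ufg depth and of the sample size needed to find a nearly deepest poset. Both equal $1/2$. The reason is that few posets cover all likely intersections of a sample, even when the sample is much smaller than the Helly number. Three questions remain open.

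**Arbitrary Posets:** The optimal exponent for $\Delta(m)$ lies between $1/2$ and $2/3$. The proof of Theorem 9 is a directed multicut argument, and the flow-cut gap for that problem is polynomial (Chuzhoy and Khanna, 2009). The methods of Bodwin and Samborska (2026) may help to lower the exponent $2/3$.

**Lower-Order Factors:** For rankings, $-\ln\Delta_1(m)$ lies between constant multiples of $\sqrt{m\ln m}$ and $\sqrt m\ln^2m$. We do not know its exact order. We also do not know whether a power of $\ln m$ can replace $e^{CT}$ for fixed $d\ge2$.

**Favorable Distributions:** Our hard examples contain many independent cycles of nearly unanimous preferences. It would be useful to find checkable conditions on benchmark data under which the maximal depth stays bounded away from zero as $m$ grows.
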